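# On Regression in Extreme Regions with Non-Extreme Training Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on extremes is usually trained on the observations with the largest covariates. We ask whether these are the right observations to keep when the target is a missing component of a regularly varying vector and is predicted on its own, unbounded scale. They are not. Observations with a large target and moderate covariates lie outside the test region, yet discarding them costs a polynomial factor for every tail index $\alpha\ge1$. Over a Vapnik–Chervonenkis class, the best worst-case excess risk attainable from the $k$ largest covariates is of order $k^{-\min(1-1/\alpha,\,\alpha/(\alpha+2))}$, up to logarithms. We show that weighted least squares on the $k$ largest complete vectors attains $k^{-\min(\alpha/2,\,1)}$, with no truncation of the target and, for $\alpha>1$, no knowledge of $\alpha$. In a second-order model we determine the minimax rate in the total sample size, both over all rules and over angular rules that select on the covariates. Our procedure attains the first rate, and the second is always strictly slower.

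## 1. Introduction

A regression function meant for use in a crisis must be accurate where the covariate vector $X\in\mathbb R^d$ is larger than almost anything seen in training. Clémençon, Huet and Sabourin (2023), abbreviated CHS below, formalize this goal by conditioning the quadratic risk on $\|X\|>t$ and letting $t\to\infty$. Their algorithm ROXANE keeps the $k$ observations with largest $\|X_i\|$ and regresses the target on the angle $X_i/\|X_i\|$. For a bounded target and a class of VC dimension $V$, they bound the excess risk by a term of order $\sqrt{V/k}$ plus bias terms.

Their leading application is the prediction of a missing component $Z$ of a regularly varying vector $\tilde X=(X,Z)$. Since $Z$ is unbounded, they learn $Y=Z/\|\tilde X\|$ and map the prediction back to the scale of $Z$. Their case study measures the squared error on that scale, but their guarantees concern $Y$.

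**Which observations should be kept?** The test points have large covariates, so it seems evident that the training points should have them too. In the missing component problem, however, the whole vector is regularly varying. An observation with a very large target and moderate covariates is therefore also in the asymptotic regime. Up to a dilation, it is a copy of a test point whose ratio $W=Z/\|X\|$ is unusually large. ROXANE discards this observation, and we ask how much is lost as a result.

Given that $\|X\|$ is large, $W$ is only guaranteed to have $\alpha$ moments, and its rare large values make least squares difficult. A direction with $|W|\approx L$ is about $L^\alpha$ times more frequent among large complete vectors than among large covariates. The large complete vectors thus form an importance sample for the test region, and the importance weights make the loss bounded.

**Related works.** Selection on $\|X\|$ goes back to Jalalzai, Clémençon and Sabourin (2018) for classification. Clémençon and Sabourin (2025) use it with the target $W$, which they assume bounded. Leroux, Dombry and Sabourin (2026) point out that the least squares guarantees do not extend to the untransformed target. They avoid the difficulty by passing to the pinball loss, again selecting on $\|X\|$.

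The change of measure that we use is classical. It is a form of the time-change formula of Basrak and Segers (2009) and of the root-change formula of Segers (2020). Drees, Segers and Warchoł (2015) and Drees, Janßen and Neblung (2021) exploit it to reduce the asymptotic variance of estimators of tail processes. Closest to our procedure, Bobbia and Stoev (2026) threshold the complete vector and use a tilted angular measure to predict extreme events, and they prove consistency. To our knowledge, neither the minimax rates of the present problem nor a difference in rate between the two selections has been established before.

Several other tools are borrowed. Non-convex classes are handled by the star algorithm of Audibert (2007), analyzed in the manner of Liang, Rakhlin and Sridharan (2015). The exponents $\alpha/(\alpha+2)$ and $1-1/\alpha$ are familiar from ordinary regression and mean estimation with $\alpha$ moments (Audibert, 2009; Devroye et al., 2016). Hiding a perturbation in the tail to obtain a lower bound follows Hall and Welsh (1984).

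**Contributions and paper organization.** Section 2 introduces the algorithm and the risk. Section 3 contains the main results: a finite sample bound for the raw target (Theorem 3.1), its minimax optimality (Theorem 3.2), and the exact polynomial cost of selecting on the covariates (Theorem 3.3 and Corollary 3.4). Section 4 compares the two selections at a fixed distribution, including for the bounded target of CHS. Section 5 concludes. Most proofs are in the Appendix.

## 2. A Joint Regular Variation Framework for Unbounded Targets

Throughout, $\|\cdot\|$ is the $L^p$ norm, $1\le p\le\infty$, on $\mathbb R^d$ and on $\mathbb R^{d+1}$. The unit spheres are $\mathbb S$ and $\tilde{\mathbb S}$. We observe $n$ independent copies of $\tilde X=(X,Z)$ and write

$$R=\|\tilde X\|,\quad \tilde\Theta=\frac{\tilde X}{R},\quad U=\frac{\|X\|}{R},\quad Y=\frac ZR,\quad \Theta=\frac X{\|X\|},\quad W=\frac{Z}{\|X\|}=\frac YU .$$

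A point of $\tilde{\mathbb S}$ is written $s=(u\omega,y)$, with $u\in[0,1]$, $\omega\in\mathbb S$ and $w=y/u$. Integrands containing a power of $u$ are set to zero where $u=0$. We write $\mu f$ for $\int f\,d\mu$, and $\mathrm{Par}_\alpha$ for the law with survival function $r^{-\alpha}$ on $[1,\infty)$. A function $h$ on $\mathbb S$ defines the predictor $f_h(x)=\|x\|\,h(x/\|x\|)$ of $Z$. The back-transformed output of ROXANE has this form.

### 2.1. Weighted Least Squares on Joint Extremes – The CYRANO Algorithm

**Algorithm 1** (CYRANO: Covariates and $Y$ RAnked by their joint NOrm).

*Input.* The sample, a class $\mathcal H$ of functions on $\mathbb S$, and an integer $3\le k<n$.

1. *Truncation.* Sort the sample so that $R_{(1)}\ge\dots\ge R_{(n)}$, and keep the first $k$ observations. Put $T=R_{(k+1)}$.
2. *Tail index.* Compute $\hat\Lambda=k^{-1}\sum_{i\le k}\log(R_{(i)}/T)$ and the Hill estimator $\hat\alpha=\max(1,1/\hat\Lambda)$. If $\alpha$ is known, take $\hat\alpha=\alpha$.
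3. *Weighted risk minimization.* Let $\tilde h$ minimize over $\mathcal H$ the criterion
$$\hat L(h)=\frac1k\sum_{i\le k}U_{(i)}^{\hat\alpha}\big(W_{(i)}-h(\Theta_{(i)})\big)^2 .$$
4. *Star step.* Let $\hat h$ minimize $\hat L$ over $\{\lambda\tilde h+(1-\lambda)h:\ h\in\mathcal H,\ 0\le\lambda\le1\}$.

*Output.* The predictor $f_{\hat h}$.

For a convex class the last step can be skipped. Minimizers are assumed to exist and to be measurable.

### 2.2. Regular Variation and the Asymptotic Risk

**Assumption 1.** The distribution function of $R$ is continuous. For some $\alpha\ge1$ and some probability measure $\Psi$ on $\tilde{\mathbb S}$, the law of $(R/t,\tilde\Theta)$ given $R>t$ converges weakly to $\mathrm{Par}_\alpha\otimes\Psi$ as $t\to\infty$. Moreover $m:=\Psi(u^\alpha)>0$.

**Assumption 2.** The class $\mathcal H$ is pointwise measurable, consists of continuous functions bounded by $M$, and is a VC subgraph class of dimension $V\ge1$.

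Assumption 2 is the complexity assumption of CHS. We require neither convexity nor a well-specified class. Define the probability measure

$$Q(ds)=m^{-1}u^\alpha\,\Psi(ds).$$

Since $|w|\le1/u$, we have $Q|w|^\alpha\le Q(u^{-\alpha})\le1/m$. For bounded measurable $h$, the *asymptotic risk* is

$$\mathcal R_\infty(h)=Q(h^2-2hw)=\frac1m\,\Psi\ell_\alpha^h,\qquad \ell_a^h(s)=u^ah(\omega)^2-2u^{a-1}y\,h(\omega). \tag{2.1}$$

This is the quadratic risk for the target $W$, with the possibly infinite constant $Qw^2$ removed. The function $h^2-2hw$ is unbounded, whereas $|\ell_\alpha^h|\le M^2+2M$ whenever $|h|\le M$. The excess risk is

$$\mathcal E(h)=\mathcal R_\infty(h)-\inf_{\mathcal H}\mathcal R_\infty .$$

**Lemma 2.1.** *Under Assumption 1, the law of $(\|X\|/t,\tilde\Theta)$ given $\|X\|>t$ converges weakly to $\mathrm{Par}_\alpha\otimes Q$. For continuous $h$,*

$$\mathbb E\Big[\frac{(Z-f_h(X))^2-Z^2}{\|X\|^2}\,\Big|\,\|X\|>t\Big]\to\mathcal R_\infty(h)\qquad\text{if }\alpha>1,$$

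$$t^{-2}\,\mathbb E\big[(Z-f_h(X))^2\,\big|\,\|X\|>t\big]\to\frac{\alpha}{\alpha-2}\big(\mathcal R_\infty(h)+Qw^2\big)\qquad\text{if }\alpha>2 .$$

*Proof.* We have $\{\|X\|>t\}=\{R>t,\ (R/t)U>1\}$. If $R_*\sim\mathrm{Par}_\alpha$ and $0<u\le1$, then $R_*u>1$ with probability $u^\alpha$, and on that event $R_*u$ has law $\mathrm{Par}_\alpha$. The set $\{ru=1\}$ is null for $\mathrm{Par}_\alpha\otimes\Psi$, so the first claim follows.

On $\{\|X\|>t\}$ we have $|W|\le R/t$ and $|Z-f_h(X)|\le(1+\|h\|_\infty)R$. By Karamata's theorem, the moments of order less than $\alpha$ of $R/t$ given $R>t$ stay bounded as $t\to\infty$. Uniform integrability gives both limits. ∎

Thus for $\alpha>2$, the excess risk is proportional to the limiting excess of raw mean squared error, the criterion of the case study of CHS. For $\alpha=1$, which corresponds to standard Pareto margins, we take (2.1) as the definition and treat $\alpha$ as known.

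**Remark 2.1** (Back-transformation). Let $\alpha=p=1$, $Z\ge0$ and $\Psi(u=0)=0$. The optimal $h$ is $\Psi[y\mid\omega]/\Psi[u\mid\omega]=g/(1-g)$, where $g=\Psi[y\mid\omega]$. The map $g\mapsto g/(1-g)$ is exactly the back-transformation of CHS. It therefore returns the conditional mean when $Y$ is regressed on a sample selected by $\|\tilde X\|$. On a sample selected by $\|X\|$, Jensen's inequality shows that it returns a strictly smaller value, unless $W$ is conditionally degenerate.

### 2.3. A Second-Order Model

Rates in $n$ require a speed of convergence in Assumption 1. Fix $\rho>0$ and $c_0\in(0,1/2]$. Let $\mathcal P=\mathcal P(\alpha,\rho)$ be the set of laws satisfying Assumption 1 with $m\ge c_0$ and such that, on $\{r>1\}$,

$$\mathbb P(R\in dr,\tilde\Theta\in ds)=c_P\{1+\eta(r,s)\}\,\alpha r^{-\alpha-1}dr\,\Psi(ds),\qquad |\eta(r,s)|\le\tfrac12r^{-\alpha\rho}, \tag{2.2}$$

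for some $c_P\ge c_0$. This is a quantitative version of the convergence of densities assumed in Example 2.2 of CHS, except that $\Psi$ need not have a density.

Lower bounds also require that the class be rich enough.

**Assumption 3.** There are $N\ge1$, $\gamma\in(0,1]$ and distinct points $\omega_0,\dots,\omega_N\in\mathbb S$ with the following property. For every $b\in[-\gamma,\gamma]^N$, some $h\in\mathcal H$ satisfies $h(\omega_0)=0$ and $h(\omega_j)=b_j$ for $1\le j\le N$.

For example, if $p=1$ and $d\ge2$, the linear class $\{\omega\mapsto\langle\vartheta,\omega\rangle:\|\vartheta\|_\infty\le1\}$ satisfies Assumptions 2 and 3 with $M=\gamma=1$, $N=d-1$ and $V\le d+1$.

## 3. Selecting the Training Data – Main Results

The rates involve three exponents:

$$\beta=\min\Big(\frac\alpha2,1\Big),\qquad \kappa=\min\Big(1-\frac1\alpha,\frac{\alpha}{\alpha+2}\Big),\qquad q=\min\Big(2,\frac{\alpha}{(1-\alpha\rho)_+}\Big).$$

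Note that $\kappa<\beta$ for all $\alpha\ge1$, and that $1<q\le2$.

### 3.1. Statistical Learning Guarantees

Let $\Psi_t$ be the law of $\tilde\Theta$ given $R>t$, and let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ be the squared Hellinger distance.

**Theorem 3.1** (Bias-variance bound for the raw target). *Let Assumptions 1 and 2 hold. Run Algorithm 1 with any statistic $\hat\alpha\ge1$, taking $\hat\alpha=1$ if $\alpha=1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\hat h)\le\frac Cm\Big(\frac{V\log k+\log(1/\delta)}k+H^2(\Psi_T,\Psi)+(\hat\alpha-\alpha)^2\log^2k\Big)^{\beta},$$

*where $C$ depends only on $\alpha$ and $M$.*

*Proof.* Denote the bracket by $\varepsilon$. Since $m\,\mathcal E(\hat h)\le2(M^2+2M)$, we may assume that $\varepsilon\le1$, and also that $\sqrt\varepsilon\le(\alpha-1)/2$ if $\alpha>1$.

Let $\bar{\mathcal H}$ be the set of convex combinations of two elements of $\mathcal H$. For $g\in\bar{\mathcal H}$ and $h\in\mathcal H$, put $\Delta=g-h$ and

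$$F_a=\ell^g_a-\ell_a^h+\tfrac19u^a\Delta^2=u^{a-1}\Delta\big\{u(g+h+\Delta/9)-2y\big\},\qquad G=u^{\alpha-1}|\Delta| .$$

Then $|F_\alpha|\le CG$ and $G\le2M$. With $D=\Psi(u^\alpha\Delta^2)$,

$$\Psi F_\alpha=m\{\mathcal R_\infty(g)-\mathcal R_\infty(h)\}+D/9 . \tag{3.1}$$

*Step 1: sampling error and threshold bias.* Given $T$, the retained angles, taken in random order, are i.i.d. with law $\Psi_T$. Let $\hat\Psi$ be their empirical measure. By Lemma A.2, with probability at least $1-\delta$, for all $(g,h)$ and for $f\in\{F_\alpha,G\}$,

$$|\hat\Psi f-\Psi_Tf|\le C\big(\sqrt{\varepsilon\,\Psi_TG^2}+\varepsilon\big).$$

With $H=H(\Psi_T,\Psi)$, the Cauchy–Schwarz and triangle inequalities give, for any bounded $f$,

$$|\Psi_Tf-\Psi f|\le H\big(\sqrt{\Psi_Tf^2}+\sqrt{\Psi f^2}\big),\qquad \sqrt{\Psi_Tf^2}\le\sqrt{\Psi f^2}+H\|f\|_\infty .$$

Since $H^2\le\varepsilon$, it follows that

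$$|\hat\Psi f-\Psi f|\le C\big(\sqrt{\varepsilon\,\Psi G^2}+\varepsilon\big),\qquad f\in\{F_\alpha,G\}. \tag{3.2}$$

*Step 2: the estimated weights.* Let $\alpha>1$ and $K=2/(\alpha-1)$. If $u\ge k^{-K}$, then $|(\hat\alpha-\alpha)\log u|\le K\sqrt\varepsilon\le1$, so that $|u^{\hat\alpha-1}-u^{\alpha-1}|\le2K\sqrt\varepsilon\,u^{\alpha-1}$. If $u<k^{-K}$, both powers are at most $1/k\le\varepsilon$, because $\hat\alpha-1\ge(\alpha-1)/2$. Hence

$$|F_{\hat\alpha}-F_\alpha|\le C(\sqrt\varepsilon\,G+\varepsilon).$$

This bound is trivial when $\alpha=1$.

Now take $g=\hat h$. Lemma A.1 states that $\hat\Psi F_{\hat\alpha}\le0$ for every $h\in\mathcal H$. Therefore $\hat\Psi F_\alpha\le C(\sqrt\varepsilon\,\hat\Psi G+\varepsilon)$. Applying (3.2) to both $G$ and $F_\alpha$, and using $\Psi G\le\sqrt{\Psi G^2}$, we get

$$\Psi F_\alpha\le C\big(\sqrt{\varepsilon\,\Psi G^2}+\varepsilon\big). \tag{3.3}$$

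*Step 3: variance against curvature.* If $\alpha\ge2$, then $u^{2\alpha-2}\le u^\alpha$. If $\alpha<2$, separating the cases $u>\sqrt\varepsilon$ and $u\le\sqrt\varepsilon$ gives $u^{2\alpha-2}\le\varepsilon^{\alpha/2-1}u^\alpha+\varepsilon^{\alpha-1}$. In both cases

$$\varepsilon\,\Psi G^2\le\varepsilon^\beta D+4M^2\varepsilon^{2\beta}.$$

Thus (3.3) yields $\Psi F_\alpha\le D/9+C\varepsilon^\beta$. Compare with (3.1) and take the supremum over $h\in\mathcal H$. ∎

The confidence level enters only through $\log(1/\delta)$, although $W$ may have infinite variance and is never clipped.

**Remark 3.1** (Weak convergence only). The proof works with any probability measure in place of $\Psi$, in particular with $\Psi_T$. One may therefore delete the Hellinger term and add $2m^{-1}\sup_{g\in\bar{\mathcal H}}|(\Psi_T-\Psi)\ell^g_\alpha|$ to the bound, which is the analogue of the threshold bias of CHS. If $\alpha>1$ and $\mathcal H$ is totally bounded in the supremum norm, the $\ell_\alpha^g$ form a totally bounded family of continuous functions on $\tilde{\mathbb S}$. This bias then vanishes as $T\to\infty$ under Assumption 1 alone.

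### 3.2. Minimax Rates and the Cost of Selecting on the Covariates

A *rule* is a measurable, possibly randomized, map from the sample to the bounded measurable functions on $\mathbb S$. Its output need not belong to $\mathcal H$, and it may depend on $\alpha$ and $\rho$. From now on, the constants $c,C>0$ depend only on $\alpha,\rho,c_0,M$ and $\gamma$. Put

$$a=\frac{2\beta\rho}{1+2\rho}.$$

**Theorem 3.2** (The minimax rate).

*(i) Under Assumption 2, the output of Algorithm 1 satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)\le C\Big[\Big\{\frac Vk+\Big(\frac kn\Big)^{2\rho}\Big\}\log^2k\Big]^\beta .$$

*For $k\asymp V(n/V)^{2\rho/(1+2\rho)}$, this is at most $C(V/n)^a(\log n)^{2\beta}$.*

*(ii) Under Assumptions 2 and 3, for $n\ge N$, every rule satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)\ge c\,(N/n)^a$.*

We now compare this rate with what can be learned from the data that ROXANE uses. Fix $k\in\{1,\dots,n\}$. A rule is *covariate-selected of order $k$* if it depends on the sample only through

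- the unordered collection of the angles $\tilde\Theta_i$ of the $k$ observations with largest $\|X_i\|$, and
- the $(k+1)$-th largest value of $\|X_i\|$, taken to be $0$ if $k=n$.

The angle $\tilde\Theta_i$ determines $\Theta_i$, $Y_i$ and $W_i$. The definition thus covers ROXANE with any regression method, any scale-invariant transformation of the target, any penalty and any robust loss.

**Theorem 3.3** (The rate under selection on the covariates). *Let Assumption 2 hold and let $1\le k\le n$.*

*(i) Under Assumption 3, every covariate-selected rule of order $k$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)\ge c\Big\{\min\Big(1,\frac Nk\Big)^{\kappa}+\Big(\frac kn\Big)^{q\rho}\Big\}.$$

*For $k\le n/2$, the first term remains a lower bound if the rule also sees the norms of the $k$ selected observations. It already holds over the laws with $\eta=0$ in (2.2).*

*(ii) For $3\le k<n$, some covariate-selected rule of order $k$ satisfies*

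$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)\le C\Big\{\Big(\frac{V\log k}k\Big)^{\kappa}+\Big(\frac kn\Big)^{q\rho}\Big\}.$$

The laws used in both lower bounds are well specified: their limit regression function belongs to $\mathcal H$.

**Corollary 3.4.** *Let Assumptions 2 and 3 hold, with $V\asymp N$ and $n\ge N$. Up to logarithmic factors, the minimax excess risk over $\mathcal P$ is $(N/n)^a$ among all rules. Among covariate-selected rules of any order it is $(N/n)^{a'}$, where*

$$a'=\frac{\kappa q\rho}{\kappa+q\rho}.$$

*For every $\alpha\ge1$ and $\rho>0$, we have $a'<a$. For $\alpha=1$, no sequence of covariate-selected rules is uniformly consistent over $\mathcal P$.*

*Proof.* Optimize the bounds of Theorem 3.3 over $k$. If $\alpha=1$, then $\kappa=a'=0$. Otherwise

$$\frac1a=\frac1\beta+\frac1{2\beta\rho},\qquad\frac1{a'}=\frac1\kappa+\frac1{q\rho}.$$

For $\alpha\ge2$ we have $q=2$, so $1/a'-1/a=2/\alpha$. For $1<\alpha<2$, the inequality $1/q\ge1/\alpha-\rho$ gives $1/a'-1/a\ge1/(\alpha-1)-2/\alpha>0$. ∎

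The table below lists some values. Its last two columns take $\rho=1/\alpha$, that is, a relative error of order $1/r$ in (2.2).

| $\alpha$ | Exponent of $k$, joint selection ($\beta$) | Exponent of $k$, covariate selection ($\kappa$) | $a$ | $a'$ |
|---|---|---|---|---|
| $1$ | $1/2$ | $0$ | $1/3$ | $0$ |
| $3/2$ | $3/4$ | $1/3$ | $3/7$ | $4/15$ |
| $2$ | $1$ | $1/2$ | $1/2$ | $1/3$ |
| $3$ | $1$ | $3/5$ | $2/5$ | $6/19$ |

## 4. Comparison at a Fixed Distribution

Corollary 3.4 is a worst-case statement over angular measures, and the gap comes from measures that put mass near $u=0$. If $\Psi$ has a density bounded away from zero and infinity, as in Example 2.2 of CHS, then $W$ has a bounded conditional variance under $Q$ once $\alpha+d>2$. The lower bound does not speak to such laws. We therefore also compare the two selections for linear least squares at a given $P$. The argument is a projection in the spirit of Drees, Segers and Warchoł (2015).

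Let $P\in\mathcal P$ with $\alpha>1$. Let $\phi$ be a bounded vector of measurable features on $\mathbb S$ such that $J=\Psi(u^\alpha\phi\phi^\top)$ is invertible. Let the target $\Gamma$ be either $W$ or the bounded target $Y$ of CHS, viewed as a function on $\tilde{\mathbb S}$. Put

$$\vartheta^*=J^{-1}\Psi(u^\alpha\phi\,\Gamma),\qquad \psi=\phi\,(\Gamma-\langle\vartheta^*,\phi\rangle),\qquad \nu=\Psi\big(u^\alpha\log(u^\alpha)\,\psi\big).$$

Choose thresholds $t_n$ such that $k_n=n\,\mathbb P(R>t_n)\to\infty$ and $\sqrt{k_n}\,t_n^{-\alpha\rho}\to0$. Let $\hat\vartheta_0$ be the ordinary least squares estimator computed on $\{\|X_i\|>t_n\}$. Let $\hat\vartheta_1$ be the least squares estimator computed on $\{R_i>t_n\}$ with weights $U_i^{\hat\alpha}$, where $\hat\alpha$ is the Hill estimator above $t_n$.

**Proposition 4.1.** *The vector $\sqrt{k_n}\,J(\hat\vartheta_1-\vartheta^*)$ converges in law to $\mathcal N(0,\Sigma_1)$, where $\Sigma_1=\Psi(u^{2\alpha}\psi\psi^\top)+\nu\nu^\top$ is always finite. Moreover:*

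*(i) If $Q\|\psi\|^2=\infty$, then $\sqrt{k_n}(\hat\vartheta_0-\vartheta^*)$ is not tight.*

*(ii) Otherwise $\sqrt{k_n}\,J(\hat\vartheta_0-\vartheta^*)$ converges in law to $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Psi(u^\alpha\psi\psi^\top)$. For every vector $x$ we have $x^\top\Sigma_0x\ge x^\top\Sigma_1x$. The inequality is strict unless $\langle x,\psi\rangle=0$ $\Psi$-almost everywhere on $\{0<u<1\}$.*

At a common threshold, joint selection thus never increases the asymptotic variance, even after paying for the estimation of $\alpha$.

**Example 4.1** (Logistic dependence). Case (i) occurs in standard models. Consider the multivariate Pareto law with exponent function $(\sum_{j\le d+1}\tilde x_j^{-\alpha/\xi})^\xi$, where $0<\xi<1$. In the limit model, the conditional distribution function of $Z$ given $X=x$ is

$$\Big(1+z^{-\alpha/\xi}\Big/\sum_{j\le d}x_j^{-\alpha/\xi}\Big)^{\xi-d}.$$

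Its tail index is $\alpha/\xi$ in every dimension. Hence case (i) holds for $\Gamma=W$ whenever $1<\alpha\le2\xi$.

## 5. Conclusion

When the target is one component of a regularly varying vector, the region where predictions are wanted is not the best region to train on. Ranking the observations by their full norm and reweighting them gives a bounded loss and, up to logarithms, the minimax rate for the untransformed target. No robust treatment of the largest covariates attains that rate.

Our results treat $k$ as fixed in advance, in both the upper and the lower bounds. A data-driven choice of $k$, the removal of the logarithmic factors and a numerical study are left open.

## Appendix A. Auxiliary Results

The first lemma is the star inequality of Liang, Rakhlin and Sridharan (2015), with a short proof included for completeness.

**Lemma A.1.** *Let $\hat L(h)=\sum_iv_i(y_i-h(\omega_i))^2$ with $v_i\ge0$, and let $\|f\|_v^2=\sum_iv_if(\omega_i)^2$. Let $\tilde h$ and $\hat h$ be as in Steps 3 and 4 of Algorithm 1. Then for all $h\in\mathcal H$,*

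$$\hat L(\hat h)-\hat L(h)+\tfrac19\|\hat h-h\|_v^2\le0 .$$

*Proof.* Put $A=\hat L(h)-\hat L(\hat h)$ and $B=\hat L(\tilde h)-\hat L(\hat h)$, so that $0\le B\le A$. The function $\hat h$ minimizes $\hat L$ on the segment $[\hat h,\tilde h]$, which gives $\|\hat h-\tilde h\|_v^2\le B$. The midpoint of $h$ and $\tilde h$ is admissible in Step 4, so

$$\hat L(\hat h)\le\tfrac12\{\hat L(h)+\hat L(\tilde h)\}-\tfrac14\|h-\tilde h\|_v^2 .$$

Hence $\|h-\tilde h\|_v^2\le4A$, and $\|\hat h-h\|_v\le3\sqrt A$. ∎

**Lemma A.2.** *Let Assumption 2 hold. Let $\mathcal F$ be a family of measurable functions bounded by $B$ and indexed by $(h_1,h_2,h_3,\lambda)\in\mathcal H^3\times[0,1]$. Suppose that any two members satisfy, pointwise,*

$$|f-f'|\le C_1B\Big(\sum_i|h_i-h_i'|(\omega)+|\lambda-\lambda'|\Big).$$

*Let $\hat\mu$ be the empirical measure of $k\ge3$ independent draws from $\mu$, and let $\varepsilon=\{V\log k+\log(1/\delta)\}/k$. With probability at least $1-\delta$,*

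$$|\hat\mu f-\mu f|\le C\big(\sqrt{\varepsilon\,\mu f^2}+B\varepsilon\big)\qquad\text{for all }f\in\mathcal F,$$

*where $C$ depends only on $C_1$ and $M$.*

*Proof.* By pointwise measurability and dominated convergence, we may assume that $\mathcal F$ is countable. By Theorem 2.6.7 of van der Vaart and Wellner (1996), $\mathcal H$ has covering numbers at most $(A_0/x)^{2V}$ at radius $xM$ in every $L^2$ space of a probability measure, with $A_0$ universal. Hence $\mathcal F$ has covering numbers at most $(A/x)^{6V+1}$ at radius $xB$, with $A=A(C_1,M)$.

For $B/\sqrt k\le\sigma\le B$, let $S_\sigma$ be the supremum of $|\hat\mu f-\mu f|$ over $\{f:\mu f^2\le\sigma^2\}$. Symmetrization and Proposition 2.1 of Giné and Guillou (2001) give

$$\mathbb ES_\sigma\le C\Big(\sigma\sqrt{\frac{V\log(AB/\sigma)}k}+\frac{BV\log(AB/\sigma)}k\Big).$$

By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,

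$$S_\sigma\le2\,\mathbb ES_\sigma+C\big(\sigma\sqrt{x/k}+Bx/k\big).$$

Take $x=\log(2k/\delta)$ and a union bound over $\sigma^2=B^2\min(1,2^j/k)$ for $0\le j\le\lceil\log_2k\rceil$. Every $f$ belongs to one of these classes with $\sigma^2\le2\mu f^2+B^2/k$. ∎

The families $\{F_\alpha\}$ and $\{G\}$ in the proof of Theorem 3.1 satisfy these hypotheses, with $g=\lambda h_1+(1-\lambda)h_2$, $h=h_3$, and with $B$ and $C_1$ depending only on $M$.

**Lemma A.3.** *Let $P\in\mathcal P$ and $k<n$. Let $T$ be the $(k+1)$-th largest value of the $R_i$, or of the $\|X_i\|$. For every $x>0$,*

$$\mathbb P(T<1)\le\mathbb E\min(1,T^{-\alpha x})\le C_x(k/n)^x .$$

*Proof.* By (2.2), the survival function $\bar F$ of $R$, or of $\|X\|$, satisfies $\bar F(t)\ge\frac12c_0^2\min(1,t^{-\alpha})$. The variable $\bar F(T)$ is stochastically dominated by a $\mathrm{Beta}(k+1,n-k)$ variable, whose $x$-th moment is at most $C_x(k/n)^x$. ∎

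## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Theorem 3.2(i)

Let $t\ge1$. By (2.2), the law of $(R/t,\tilde\Theta)$ given $R>t$ has a density $\varphi_t$ with respect to $\mathrm{Par}_\alpha\otimes\Psi$, and

$$|\varphi_t-1|\le2t^{-\alpha\rho}. \tag{B.1}$$

Hence $H^2(\Psi_t,\Psi)\le4t^{-2\alpha\rho}$.

Given $T=t\ge1$, the statistic $\hat\Lambda$ is an average of $k$ i.i.d. variables. By (B.1), their mean is within $2t^{-\alpha\rho}/\alpha$ of $1/\alpha$, and their second moment is at most $6/\alpha^2$. Since $\min(1,|\hat\alpha-\alpha|)\le C|\hat\Lambda-1/\alpha|$, Lemma A.3 gives

$$\mathbb E\,H^2(\Psi_T,\Psi)+\mathbb E\min\{1,(\hat\alpha-\alpha)^2\}\le C\{1/k+(k/n)^{2\rho}\}.$$

Apply Theorem 3.1 with $\delta=1/k$. As $\mathcal E(\hat h)\le C$ always, we get $\mathbb E\,\mathcal E(\hat h)\le C/k+C\,\mathbb E\min(1,\varepsilon)^\beta$, where $\varepsilon$ is the bracket in that theorem. Jensen's inequality concludes the proof. ∎

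### B.2. A Family of Distributions for the Lower Bounds

Let $L\ge1$ and $\zeta\in(0,1/8]$. Let $\chi:(1,\infty)\to[-\zeta,\zeta]$ be measurable with

$$|\chi(r)-\zeta|\le\tfrac14r^{-\alpha\rho}. \tag{B.2}$$

Put

$$v=\|(\omega_1,L)\|^{-1}\in\Big[\frac1{2L},\frac1L\Big],\qquad b=\min(\gamma,\zeta L),\qquad\pi=\frac\gamma8v^\alpha\Big(\frac{\zeta L}b-1\Big).$$

Since $v^\alpha L\le1$, we have $0\le\pi\le1/8$.

For $\sigma\in\{-1,1\}^N$, define $P_\sigma$ as follows. The radius $R$ has law $\mathrm{Par}_\alpha$. Given $R=r$, the angle $\tilde\Theta$ equals

$$\begin{cases}v(\omega_j,\pm L)&\text{with probability }\dfrac{\gamma}{16N}\{1\pm\sigma_j\chi(r)\},\quad 1\le j\le N,\\[2mm](\omega_j,0)&\text{with probability }\pi/N,\quad1\le j\le N,\\[1mm](\omega_0,0)&\text{with probability }1-\gamma/8-\pi .\end{cases}$$

The angular measure $\Psi_\sigma$ is obtained by replacing $\chi(r)$ with $\zeta$. Condition (2.2) holds with $c_P=1$ and $|\eta|\le\frac87|\chi-\zeta|$, and $m\ge7/8$. So $P_\sigma\in\mathcal P$. Neither $m$ nor the law of $X$ depends on $\sigma$, and $\mathbb P(\|X\|>t)=mt^{-\alpha}$ for $t\ge1$.

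For the corresponding measure $Q_\sigma$ and $1\le j\le N$,

$$Q_\sigma(\omega=\omega_j)=\frac{\gamma v^\alpha\zeta L}{8mNb},\qquad Q_\sigma\big(w\,\mathbf 1\{\omega=\omega_j\}\big)=\sigma_j\frac{\gamma v^\alpha\zeta L}{8mN}.$$

The limit regression function therefore equals $\sigma_jb$ at $\omega_j$ and $0$ at $\omega_0$. By Assumption 3 it is realized in $\mathcal H$. Consequently, for every $h$,

$$\mathcal E(h)\ge\frac{\gamma v^\alpha\zeta L}{8Nb}\sum_{j=1}^N\big(h(\omega_j)-\sigma_jb\big)^2 .$$

Call $\sigma$ and $\sigma'$ neighbors if they differ in one coordinate. Suppose that, for all neighbors, the laws of the data seen by a rule are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that the last sum has expectation at least $Nb^2/4$ for some $\sigma$. Thus

$$\max_\sigma\mathbb E_\sigma\,\mathcal E(\hat h)\ge c\,L^{-\alpha}\min\{\zeta L,(\zeta L)^2\}. \tag{B.3}$$

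Below we use Pinsker's inequality together with the following bound. The Kullback–Leibler divergence between signs with means $\zeta$ and $-\zeta$ is $\zeta\log\frac{1+\zeta}{1-\zeta}\le3\zeta^2$.

### B.3. Proof of Theorem 3.2(ii)

Define $t\ge1$ by $t^{\alpha(1+2\rho)}=n/N$. Put

$$\zeta=\tfrac18t^{-\alpha\rho}=\tfrac18(N/n)^{\rho/(1+2\rho)},\qquad\chi(r)=\zeta\,\mathbf 1\{r>t\}.$$

Condition (B.2) holds. For neighbors, the divergence between the laws of the full sample is at most

$$n\,t^{-\alpha}\,\frac{\gamma}{8N}\,3\zeta^2\le\frac3{512}.$$

So (B.3) applies for every $L\ge1$. The choices $L=1$ and $L=1/\zeta$ give the lower bounds $c\zeta^2$ and $c\zeta^\alpha$. The larger of the two is $c\zeta^{2\beta}$. ∎

### B.4. Proof of Theorem 3.3(i)

Let $T$ be the $(k+1)$-th largest value of $\|X_i\|$. Its law does not depend on $\sigma$. Given $T$, the selected observations, in random order, are i.i.d. with the law of $\tilde X$ given $\|X\|>T$. We prove the two terms separately.

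*The first term.* For $k>n/2$ the second term is bounded below by a constant, so we may assume $k\le n/2$. Take $\chi\equiv\zeta$, so that $\eta=0$. Since $\mathbb P(\|X\|<1)\le1/8$, Markov's inequality gives $\mathbb P(T<1)\le1/4$.

Given $T\ge1$, each selected pair $(\|X_i\|/T,\tilde\Theta_i)$ has law $\mathrm{Par}_\alpha\otimes Q_\sigma$. For neighbors, the conditional divergence between the laws of all $k$ pairs is at most

$$k\,\frac{\gamma v^\alpha}{8mN}\,3\zeta^2\le KL^{-\alpha}\zeta^2,\qquad K=\max(1,k/N).$$

The right-hand side equals $1/64$ for each of the choices

$$(L,\zeta)=\big(K^{1/\alpha},\ \tfrac18\big),\qquad(L,\zeta)=\big(K^{1/(\alpha+2)},\ \tfrac18K^{-1/(\alpha+2)}\big).$$

The total variation distance is then at most $1/4+128^{-1/2}<1/2$, even if the norms are revealed. By (B.3), the two choices give $cK^{-(1-1/\alpha)}$ and $cK^{-\alpha/(\alpha+2)}$. The larger is $cK^{-\kappa}$.

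*The second term.* We let the signal change sign in such a way that it cancels within the selected sample. Put $t_1=(4n/k)^{1/\alpha}$, $t_2=2^{1/\alpha}t_1$ and

$$\zeta=\tfrac18(t_2/v)^{-\alpha\rho},\qquad\chi(r)=\zeta\big(\mathbf 1\{rv>t_2\}-\mathbf 1\{t_1<rv\le t_2\}\big).$$

Condition (B.2) holds because $|\chi(r)-\zeta|\le2\zeta\,\mathbf 1\{r\le t_2/v\}$.

The events $\{Rv>t_2\}$ and $\{t_1<Rv\le t_2\}$ have the same probability. Hence $\mathbb E[\chi(R)\mathbf 1\{Rv>t\}]=0$ for every $t\le t_1$. For such $t$, the law of $\tilde\Theta$ given $\|X\|>t$ does not depend on $\sigma$. On the event $\{T\le t_1\}$, the data seen by the rule therefore have the same law for all $\sigma$. By Markov's inequality,

$$\mathbb P(T>t_1)\le\frac{nt_1^{-\alpha}}{k+1}\le\frac14 .$$

So (B.3) applies, with $\zeta\asymp(k/n)^\rho L^{-\alpha\rho}$. The choice $L=1$ gives $c(k/n)^{2\rho}$. If $\alpha\rho<1$, the choice $L=(n/k)^{\rho/(1-\alpha\rho)}$ makes $\zeta L\asymp1$ and gives $c(k/n)^{\alpha\rho/(1-\alpha\rho)}$. The larger of these bounds is $c(k/n)^{q\rho}$. ∎

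### B.5. Proof of Theorem 3.3(ii)

Let $\varepsilon=V\log k/k$. Any element of $\mathcal H$ has excess risk at most $C$, so we may assume $\varepsilon\le1$. Put $\tau=\varepsilon^{-1/\alpha}$, and let $w^\tau$ be $w$ clipped to $[-\tau,\tau]$. The rule applies Steps 3 and 4 of Algorithm 1 to the $k$ largest covariates, with equal weights and targets $W_i^\tau$.

Condition on the threshold $T=t\ge1$. The selected angles are i.i.d. with a law $Q_t$. Integrating (2.2) over $r>t/u$ shows that

$$\frac{dQ_t}{dQ}=\frac{1+\eta_t}{1+Q\eta_t},\qquad\text{where }|\eta_t|\le\tfrac12(u/t)^{\alpha\rho}.$$

In particular $Q_t\le3Q$. For $h\in\mathcal H$, put

$$\Delta=\hat h-h,\qquad D=Q\Delta^2,\qquad F=\Delta\,(\hat h+h+\Delta/9-2w^\tau).$$

Then $|F|\le C|\Delta|\min(\tau,1/u)$. By Lemma A.1, the empirical mean of $F$ is nonpositive. Lemma A.2, with $B=C\tau$ and $\delta=1/k$, shows that with probability at least $1-1/k$, for all $h$,

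$$Q_tF\le C\big(\sqrt{\varepsilon\,QF^2}+\tau\varepsilon\big).$$

Next, $QF=(1+Q\eta_t)Q_tF-Q(\eta_tF)$. The bound $Q(u^{-\alpha})\le C$ gives $Q|w-w^\tau|\le C\tau^{1-\alpha}$. Since $\tau\varepsilon=\tau^{1-\alpha}=\varepsilon^{1-1/\alpha}\le\varepsilon^\kappa$, we obtain

$$\mathcal R_\infty(\hat h)-\mathcal R_\infty(h)+\frac D9\le C\Big\{\sqrt{\varepsilon\,QF^2}+\varepsilon^\kappa+t^{-\alpha\rho}\,Q\big(|\Delta|u^{\alpha\rho-1}\big)\Big\}. \tag{B.4}$$

Consider the first term on the right. If $\alpha\le2$, then $QF^2\le C\tau^{2-\alpha}$, so this term is at most $C\varepsilon^{1-1/\alpha}$. If $\alpha>2$, Hölder's inequality and $|\Delta|\le2M$ give $QF^2\le CD^{1-2/\alpha}$. By Young's inequality, the term then contributes at most $D/18+C\varepsilon^{\alpha/(\alpha+2)}$.

For the last term, note that $q(1-\alpha\rho)\le\alpha$ and that the conjugate exponent $q'$ of $q$ is at least $2$. Hölder's inequality gives $Q(|\Delta|u^{\alpha\rho-1})\le CD^{1/q'}$. By Young's inequality, this term contributes at most $D/18+Ct^{-\alpha\rho q}$.

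Thus (B.4) yields $\mathcal E(\hat h)\le C(\varepsilon^\kappa+t^{-\alpha\rho q})$. Finally take expectations, using Lemma A.3 and the bound $\mathcal E(\hat h)\le C$ on the exceptional events. ∎

## Appendix C. Proof of Proposition 4.1

Both estimators depend only on the $K_n$ observations with $R_i>t_n$, and $K_n/k_n\to1$ in probability. Given $K_n$, the pairs $(R_i/t_n,\tilde\Theta_i)$ are i.i.d. By (B.1), their joint law is within $2\sqrt{K_n}\,t_n^{-\alpha\rho}$ of $(\mathrm{Par}_\alpha\otimes\Psi)^{\otimes K_n}$ in total variation. This tends to zero in probability, so we may work under the limit law. Then $E=\alpha\log(R/t_n)$ is standard exponential and independent of $\tilde\Theta$, and $\|X\|>t_n$ is equivalent to $E>-\log(u^\alpha)$.

Both Gram matrices, divided by $K_n$, converge to $J$ in probability. Since $\|\psi\|\le C/u$ and $\alpha>1$, the map $\alpha'\mapsto u^{\alpha'}\psi$ and its first two derivatives are uniformly bounded near $\alpha$. Also $\hat\alpha/\alpha=1/\bar E$ with probability tending to one, where $\bar E$ is the mean of the $E_i$. A Taylor expansion of the normal equations shows that $J\hat\vartheta_1$ is asymptotically linear with influence function

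$$I_1=u^\alpha\psi-\nu(E-1).$$

Its covariance is $\Sigma_1$, which proves the first claim.

The normal equations for $\hat\vartheta_0$ involve the empirical mean of the centered variable

$$I_0=\psi\,\mathbf 1\{E>-\log(u^\alpha)\}.$$

Normalized sums $K^{-1/2}\sum_{i\le K}I_{0,i}$ are tight only if $\mathbb E\|I_0\|^2=m\,Q\|\psi\|^2$ is finite. This proves (i). When this moment is finite, the central limit theorem applies with covariance $\Sigma_0$.

Since $\mathbb E[(E-1)\mathbf 1\{E>e\}]=e\exp(-e)$ for $e\ge0$, we have

$$\mathbb E[I_0\mid\tilde\Theta]=\mathbb E[I_1\mid\tilde\Theta]=u^\alpha\psi,\qquad\mathbb E[I_0(E-1)]=\mathbb E[I_1(E-1)]=-\nu .$$

Hence $I_0-I_1$ is uncorrelated with $I_1$, and $\Sigma_0-\Sigma_1$ is the covariance of $I_0-I_1$. Given an angle with $0<u<1$, the variable $\langle x,I_0-I_1\rangle$ is an affine function of $E$ plus a jump of size $\langle x,\psi\rangle$. It can vanish almost surely only if that jump is zero. ∎
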